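\documentclass{amsart}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\fin}{\mathrm{Fin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\condB}[1]{(#1/C2)}
\newcommand{\LC}{(C3\textup{-LC})}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Four types of ideals]{Four types of ideals and the turnpike theorem without invariance or uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

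\begin{abstract}
Mammadov and Szuca proved a turnpike theorem for non-convex control problems in discrete time in which the lower limit of the utility along an ideal is maximized. They assume bounded trajectories, a reachability condition, a Lyapunov-type condition, invariance of the ideal under translations, and uniqueness of the optimal stationary point. We keep the first three assumptions and determine exactly how far the last two can be relaxed. Proper ideals containing the finite sets fall into four types. According to the type, optimal trajectories are guaranteed to approach the set of optimal stationary points for no such set, for singletons only, for countable sets only, or for all compact sets, the sets being taken up to homeomorphism. The first case occurs exactly when the ideal is not invariant. The van der Waerden ideal, the ideal of finite sets and the density zero ideal represent the other three. When the guarantee fails, we find the smallest ideal of exceptional times which restores it.
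\end{abstract}

\subjclass[2020]{Primary 40A35; Secondary 49J99, 37B20}
\keywords{$\I$-convergence, turnpike property, optimal control, discrete systems, thin-complete ideal, summable ideal}

\maketitle

\section{Introduction}

A turnpike theorem says that an optimally controlled system stays close to its best equilibria at all moments outside a negligible set. If the negligible sets are the members of an ideal $\I$ on $\bN$, then it is natural to measure optimality in the same terms, by the lower limit of the utility along $\I$.

For the sets of density zero this was done by Mamedov and Pehlivan \cite{MP,PM}, and their work was generalized in \cite{DDMA}. The most general theorems of this kind known to us are due, independently, to Leonetti and Caprio \cite{LC} and to Mammadov and Szuca \cite{MS}. The former work in normed spaces with a linear separating functional. The latter work in $\bR^m$ with a continuous function $P$, which has to decrease only where the utility is at least the best stationary utility. Both theorems require that $\I$ be invariant under translations and that the set $M^\star$ of optimal stationary points be a singleton.

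Little seems to be known about the need for these two requirements. By \cite[Example~2.3]{LC}, the conclusion can fail for ideals which contain a parity class. Several optimal stationary points are allowed in \cite{M03}, but for an integral functional in continuous time. The remaining conditions of \cite{MS} are stated there for an arbitrary set $M^\star$, so one may ask what they imply on their own.

The purpose of this paper is to answer that question for every ideal. We attach to $\I$ three explicitly generated ideals
$$\I\subset\I^{(1)}\subset\I^{(2)}\subset\I^{(3)}.$$
Under the remaining conditions of \cite{MS}, optimal trajectories approach $M^\star$ along $\I^{(1)}$ if $P$ is constant on $M^\star$, along $\I^{(2)}$ if $P(M^\star)$ has empty interior, and along $\I^{(3)}$ in all cases. The first of these statements that applies is best possible, for each ideal, each prescribed set $M^\star$ and each prescribed restriction of $P$ to it. The examples which show this use two additional state coordinates, and in them no trajectory at all does better (Theorem~\ref{thm:main}).

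The \emph{type} of $\I$ is the number of initial inclusions in the above chain which are equalities. It decides for which sets $M^\star$, up to homeomorphism, optimal trajectories must approach $M^\star$ along $\I$ itself (Theorem~\ref{thm:types}):

\begin{center}
\begin{tabular}{cll}
type & admissible sets $M^\star$ & examples\\ \hline
$0$ & none & all ideals that are not invariant\\
$1$ & singletons & the van der Waerden ideal\\
$2$ & countable compact sets & finite sets; sets with $\sum 1/n<\infty$\\
$3$ & all compact sets & density zero; logarithmic density zero
\end{tabular}
\end{center}

\noindent
In particular, the theorem of \cite{MS} characterizes invariance under translations, and the five ideals used there as examples behave in three different ways. The table does not change if the linear condition of \cite{LC} is imposed. We also decide, under that condition and for ideals with the Baire property, when optimal trajectories must converge to a single one of several optimal stationary points (Theorem~\ref{thm:point}).

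Some of the ideas have a history. The requirement that a Lyapunov function take a nowhere dense set of values on the equilibria is standard in the theory of chain recurrence; see \cite[Proposition~3.27]{BHS}. So is the observation that small errors can carry an orbit along a set of equilibria; see \cite{Conley}. Our positive statement for ordinary convergence is a counterpart of the first of these results, and the one for statistical convergence is a counterpart of the Poincar\'e recurrence theorem. The ideals of type~$3$ turn out to be the analogues on $\bN$ of the invariant thin-complete ideals of \cite{BL}. Coding a set of times in the initial point of a Cantor shift is borrowed from the example in \cite[Section~3]{MS}.

Section~\ref{sec:ideals} introduces the ideals $\I^{(j)}$ and computes the types of the standard ideals. The control problem is described in Section~\ref{sec:problem}. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

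\section{Convergence with respect to an ideal and types of ideals}
\label{sec:ideals}

Let $\bN=\{1,2,\ldots\}$. An \emph{ideal} is a family of subsets of $\bN$ closed under subsets and finite unions. We always assume that it contains the family $\fin$ of finite sets. We also assume that it is proper, that is, does not contain $\bN$; the only possible exceptions are the ideals $\I^{(j)}$ defined below. We write $\#A$ for the cardinality of $A$, $\one_A$ for its indicator, and $y^+=\max\{y,0\}$. Finite sets count as countable.

We write $x_n\to_\I a$ if $\{n\colon\norm{x_n-a}\geq\eps\}\in\I$ for every $\eps>0$. For $i\in\bZ$ put $A+i=\{a+i\colon a\in A\}\cap\bN$. The ideal $\I$ is \emph{invariant} (under translations) if $A+i\in\I$ whenever $A\in\I$ and $i\in\bZ$.

\begin{example}
Let $w_n\geq0$ and suppose that $W_n=w_1+\dots+w_n\to\infty$.
\begin{enumerate}
\item The \emph{summable ideal} $\I_w$ consists of all $A$ with $\sum_{n\in A}w_n<\infty$. The weights $1$ and $1/n$ give $\fin$ and $\I_{1/n}$.
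\item If $w_n/W_n\to0$, the \emph{Erd\H{o}s--Ulam ideal} of $w$ (see \cite{JK}) consists of all $A$ with $\sum_{i\in A,\,i\leq n}w_i=o(W_n)$. The weights $1$ and $1/n$ give the density zero ideal $\I_d$ and the logarithmic density zero ideal $\I_{log}$.
\item The \emph{van der Waerden ideal} $\W$ consists of all sets in which the lengths of arithmetic progressions are bounded.
\end{enumerate}
\end{example}

\subsection{Three extensions of an ideal}

A \emph{gap} of $B\subset\bN$ is a set $(b,b']\cap\bN$, where $b<b'$ are consecutive elements of $B$.

\begin{definition}
A set $B\subset\bN$ is \emph{$\I$-interlaced} if some $A\in\I$ meets every gap of $B$. It is \emph{$\I$-spread} if there are numbers $d_n\geq0$ such that $d_n\to_\I0$ and $\sum_{n\in G}d_n\geq1$ for every gap $G$ of $B$. We call $d=(d_n)$ a \emph{witness} for $B$.

Let $\I^{(0)}=\I$. Let $\I^{(1)}$, $\I^{(2)}$ and $\I^{(3)}$ be the ideals generated, respectively, by the translates of members of $\I$, by the $\I$-interlaced sets, and by the $\I$-spread sets. The \emph{type} of $\I$ is the largest $j\in\{0,1,2,3\}$ with $\I^{(j)}=\I$.
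\end{definition}

\begin{lemma}\label{le:chain}
For every ideal, $\I\subset\I^{(1)}\subset\I^{(2)}\subset\I^{(3)}$. If $\I$ is invariant, then $\I^{(3)}$ is proper, and $B$ is $\I$-spread if and only if
\begin{equation}\label{eq:thin}
B\cap(B+k)\in\I\quad\text{for all }k\geq1.
\end{equation}
\end{lemma}

\begin{proof}
Let $A\in\I$ and $i\in\bZ$. Split $A+i$ into $2|i|+1$ sets by taking every $(2|i|+1)$-th element. A gap of one of these sets contains $2|i|+1$ elements of $A+i$. If $c$ is the middle one, then the gap contains $c-i\in A$. Hence $A+i\in\I^{(2)}$. A set interlaced by $A$ has the witness $\one_A$, so $\I^{(2)}\subset\I^{(3)}$.

Now let $\I$ be invariant. Suppose that $N$ spread sets cover $\bN$, and let $d$ be the sum of their witnesses. Any $N+1$ consecutive integers include two elements of one of the sets, and hence some $n$ with $d_n\geq1/N$. Then finitely many translates of a member of $\I$ cover $\bN$, which is impossible.

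If $d$ is a witness for $B$ and $n\in B\cap(B+k)$, then $(n-k,n]$ includes a gap and so meets $\{l\colon d_l\geq1/k\}\in\I$. This gives \eqref{eq:thin}. Conversely, assume \eqref{eq:thin}. Put $d_n=1/\#G$ for $n$ in a gap $G$, and $d_n=0$ elsewhere. The gaps of length $k$ are covered by $k$ translates of $B\cap(B+k)$, so $d_n\to_\I0$.
\end{proof}

Thus $\I$ has type at least $1$ exactly when it is invariant. Sets with the property \eqref{eq:thin} were introduced for groups by Lutsenko and Protasov under the name \emph{$\I$-thin}, and an ideal containing all of them is called \emph{thin-complete}; see \cite{BL}. So type~$3$ means invariant and thin-complete. The increasing-invariant ideals of \cite{Kwela} have type at least~$2$.

\subsection{Types of the standard ideals}

\begin{proposition}\label{prop:W}
The ideal $\W$ has type $1$.
\end{proposition}

\begin{proof}
Clearly $\W$ is invariant. Put $b_1=1$ and $b_{n+1}=b_n+4^{k+1}$ for $2^k\leq n<2^{k+1}$, $k\geq0$. Then $B=\{b_1,b_2,\ldots\}\notin\W$. The $n$-th gap of $B$ has more than $n^2$ elements, so we can choose in it a number $a_n$ different from all $2a_l-a_i$ with $i<l<n$. The set $\{a_1,a_2,\ldots\}$ contains no three-term progression. Hence $B$ is $\W$-interlaced.
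\end{proof}

\begin{proposition}\label{prop:summable}
No $F_\sigma$ ideal has type $3$. A summable ideal has type $2$ if and only if it equals $\I_v$ for a weight $v$ with $\sum_n|v_{n+1}-v_n|<\infty$. In particular, $\fin$ and $\I_{1/n}$ have type $2$.
\end{proposition}

\begin{proof}
By Mazur's theorem \cite{Mazur}, an $F_\sigma$ ideal has the form $\{A\colon\mu(A)<\infty\}$, where $\mu$ is monotone and subadditive and $\mu(A)=\sup_n\mu(A\cap[1,n])$. For each $k$, some residue class modulo $k$ lies outside the ideal. So there are finite sets $B_k$, each within one class modulo $k$, with $\mu(B_k)\geq k$ and $\min B_{k+1}>k+\max B_k$. Their union is not in the ideal. The lengths of its gaps tend to infinity, so $d_n=1/\#G$ for $n$ in a gap $G$ defines a witness for it. Hence the type is not $3$. This applies to all summable ideals.

Let $v$ have bounded variation, and let $B=\{b_1<b_2<\dots\}$ be interlaced by $A\in\I_v$. Choose $a_k\in A\cap(b_k,b_{k+1}]$. The intervals $[b_k,a_k)$ are disjoint, so
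$$\sum_k v_{b_k}\leq\sum_k v_{a_k}+\sum_n|v_{n+1}-v_n|<\infty.$$
Thus $\I_v$ has type $2$.

Conversely, let $\I_w$ have type $2$. Replacing $w_n$ by $\min\{1,w_n+2^{-n}\}$, we may assume that $0<w_n\leq1$. We claim that for some $L\geq2$ and $n_0\in\bN$,
\begin{equation}\label{eq:pairs}
\left.\begin{array}{c}
n_0\leq a_1<b_1<\dots<a_l<b_l,\\
w_{b_i}\geq Lw_{a_i}\text{ for all }i
\end{array}\right\}
\ \Longrightarrow\ \sum_{i=1}^l w_{b_i}\leq1.
\end{equation}
Otherwise, for $L=2,4,8,\ldots$ we find systems violating \eqref{eq:pairs}, each to the right of the previous one. After shortening them we have $1<\sum_i w_{b_i}\leq2$, and so $\sum_i w_{a_i}\leq2/L$. The set of all the $a_i$ then belongs to $\I_w$ and meets each gap of the set of all the $b_i$, which does not belong to $\I_w$. This contradiction proves the claim.

Let $n_{i+1}$ be the least $n>n_i$ with $w_n/w_{n_i}\notin(1/L,L)$; if there is none, put $n_{i+1}=\infty$ and stop. Define $v_n=w_{n_i}$ for $n_i\leq n<n_{i+1}$, and $v_n=w_n$ for $n<n_0$. Then $1/L<w_n/v_n<L$, so $\I_v=\I_w$. Beyond $n_0$, the sequence $v$ increases only at those $n_{i+1}$ for which $w_{n_{i+1}}\geq Lw_{n_i}$, and there by at most $w_{n_{i+1}}$. Apply \eqref{eq:pairs} to these pairs $(n_i,n_{i+1})$, separately for even and for odd $i$. It follows that the increases sum to at most $2$. Since $v\geq0$, its variation is finite.
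\end{proof}

\begin{proposition}\label{prop:EU}
Every Erd\H{o}s--Ulam ideal $\I$ satisfies $\I^{(2)}=\I^{(3)}$, so its type is never $2$. If its weight is non-increasing, then its type is $3$. In particular, $\I_d$ and $\I_{log}$ have type $3$.
\end{proposition}

\begin{proof}
Let $d$ be a witness for $B$; we may assume that $d_n\leq1$. Since $d\leq\delta+\one_{\{d\geq\delta\}}$ for each $\delta>0$, we have $\sum_{i\leq n}w_id_i=o(W_n)$. In each gap $G$ of $B$ choose a point of least weight. Its weight is at most $\sum_{i\in G}w_id_i$. The set $A$ of chosen points therefore satisfies
$$\sum_{i\in A,\,i\leq n}w_i\leq\sum_{i\leq n}w_id_i+\max_{i\leq n}w_i=o(W_n),$$
where the maximum accounts for the gap containing $n$. So $B$ is $\I$-interlaced. If $w$ is non-increasing, then the right end of each gap has least weight in that gap. We may then take $A=B\setminus\{\min B\}$, and so $B\in\I$.
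\end{proof}

The type is not monotone in the ideal. By Szemer\'edi's theorem $\fin\subset\W\subset\I_d$, and these ideals have types $2$, $1$ and $3$.

\section{Optimal control problem and main assumptions}
\label{sec:problem}

As in \cite{MS}, a \emph{problem} has the form
$$x_{n+1}=f(x_n,u_n),\qquad x_1=\zeta^0,\qquad u_n\in U,$$
$$J_\I(x)=\sup\bigl\{c\in\bR\colon\{n\colon\phi(x_n)<c\}\in\I\bigr\}\to\max.$$
The maps $f\colon\bR^m\times\bR^t\to\bR^m$ and $\phi\colon\bR^m\to\bR$ are continuous, and $U\subset\bR^t$ is non-empty and compact. A solution $x=(x_n)$ of the first line is a \emph{trajectory}. It is \emph{optimal} if it maximizes $J_\I$.

Let $M$ be the set of \emph{stationary points}, those $\zeta$ with $f(\zeta,u)=\zeta$ for some $u\in U$. Two standing assumptions are part of the word ``problem''. First, $\phi$ attains its maximum $\phi^\star$ on $M$; the set of maximizers is $M^\star$. Second, a fixed compact set $C$ contains $M^\star$ and all trajectories. Put
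$$D^\star=\{\zeta\in C\colon\phi(\zeta)\geq\phi^\star\}.$$
Then $M^\star=M\cap D^\star$ is compact. The conditions of \cite{MS} are the following.
\begin{itemize}
\item[$(C1)$:] $M^\star$ is a singleton.
\item[$\condB{\I}$:] Some trajectory $x$ has $J_\I(x)\geq\phi^\star$.
\item[$(C3)$:] There is a continuous $P\colon\bR^m\to\bR$ such that $P(f(\zeta,u))\leq P(\zeta)$ for all $\zeta\in D^\star$ and $u\in U$, with strict inequality if $\zeta\notin M^\star$.
\end{itemize}
We have written $\condB{\I}$ in the equivalent form noted in \cite[Section~3]{MS}. The main theorem of that paper says that, for invariant $\I$, these three conditions make every optimal trajectory $\I$-convergent to the point of $M^\star$.

The condition of Leonetti and Caprio also makes sense without $(C1)$:
\begin{itemize}
\item[$\LC$:] There is a linear $P\colon\bR^m\to\bR$ such that $P(f(\zeta,u))<P(\zeta)$ whenever $\zeta\in D^\star$, $u\in U$ and $f(\zeta,u)\neq\zeta$.
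\end{itemize}
It implies $(C3)$. The converse is false even under $(C1)$: take $f(\zeta,u)=-\zeta/2$, $\phi=0$ and $C=[-1,1]$, where $P(\zeta)=\zeta^2$ works and no linear function does.

We say that a trajectory $x$ is \emph{$\J$-attracted} to $M^\star$ if $\dist(x_n,M^\star)\to_\J0$. Under $(C1)$ this is $\J$-convergence to the optimal stationary point. The next example shows what can happen without $(C1)$, even with linear data.

\begin{example}
Let $\I=\fin$, $U=[0,1]$, $C=[0,1]^2$, $\zeta^0=(0,1)$ and
$$f((y,z),u)=(z,u),\qquad\phi(y,z)=y-z.$$
One may think of $y$ and $z$ as the present and the next level of a stock, and of $\phi$ as the amount withdrawn. Here $\phi^\star=0$, the set $M^\star$ is the diagonal of $C$, and $(C3)$ holds with $P(y,z)=y$. The partial sums of $\phi(x_n)$ are bounded, so $J_\fin\leq0$ on all trajectories.

For $k=1,2,\ldots$, raise the stock from $0$ to $1$ in $k$ equal steps and then empty it in one step. This trajectory has $J_\fin=0$. So it is optimal and $\condB{\fin}$ holds. Nevertheless it visits $(1,0)\notin M^\star$ infinitely often.
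\end{example}

\section{Main results}
\label{sec:main}

For a non-empty compact set $V\subset\bR$ put
$$j(V)=\begin{cases}
1&\text{if $V$ is a singleton},\\
2&\text{if $V$ has at least two points and empty interior},\\
3&\text{if $V$ has non-empty interior}.
\end{cases}$$
Our first theorem identifies the smallest ideal along which attraction can be guaranteed. Neither invariance nor $(C1)$ is assumed.

\begin{theorem}\label{thm:main}
Let $\I$ be an ideal.
\begin{enumerate}
\item[(a)] Suppose that a problem satisfies $\condB{\I}$, and $(C3)$ with a function $P$. Let $j=j(P(M^\star))$. Then every optimal trajectory is $\I^{(j)}$-attracted to $M^\star$.
\item[(b)] Let $K\subset\bR^q$ be non-empty and compact, let $p\colon\bR^q\to\bR$ be continuous, and let $j=j(p(K))$. Let $\J$ be an ideal with $\I^{(j)}\not\subset\J$. Then there is a problem in $\bR^{q+2}$ with $M^\star=K\times\{(0,0)\}$ which satisfies $\condB{\I}$, satisfies $(C3)$ with $P(y,0,0)=p(y)$, and has an optimal trajectory, but in which no trajectory is $\J$-attracted to $M^\star$.
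\end{enumerate}
\end{theorem}

The second theorem refers only to the topology of $M^\star$. It also shows that nothing is gained by assuming $\LC$, or by asking for just one well-behaved trajectory.

\begin{theorem}\label{thm:types}
Let $\I$ be an ideal and let $K$ be a non-empty compact subset of a Euclidean space. Consider the problems which satisfy $\condB{\I}$, have an optimal trajectory, and have $M^\star$ homeomorphic to $K$. The following are equivalent.
\begin{enumerate}
\item[(i)] In each such problem with $(C3)$, every optimal trajectory is $\I$-attracted to $M^\star$.
\item[(ii)] In each such problem with $\LC$, some trajectory is $\I$-attracted to $M^\star$.
\item[(iii)] Either $\I$ has type $1$ and $K$ is a singleton, or $\I$ has type $2$ and $K$ is countable, or $\I$ has type $3$.
\end{enumerate}
\end{theorem}

Note that for type $2$ total disconnectedness of $M^\star$ does not suffice: a Cantor set already admits a counterexample. Taking a singleton for $K$ gives the converse of the theorem of Mammadov and Szuca.

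\begin{corollary}
An ideal $\I$ is invariant if and only if, in every problem with $(C1)$, $\condB{\I}$ and $(C3)$, all optimal trajectories are $\I$-convergent to the optimal stationary point.
\end{corollary}

One may ask for more than attraction, namely that each optimal trajectory select one point of $M^\star$. The next theorem covers, in particular, all Borel ideals.

\begin{theorem}\label{thm:point}
Let $\I$ be an ideal with the Baire property, and let $K$ be a compact subset of a Euclidean space with at least two points. The following are equivalent.
\begin{enumerate}
\item[(i)] In each problem with $\condB{\I}$ and $\LC$ whose set $M^\star$ is homeomorphic to $K$, every optimal trajectory is $\I$-convergent to a point of $M^\star$.
\item[(ii)] $\I=\fin$ and $K$ is countable.
\end{enumerate}
\end{theorem}

\subsection{Special cases}

The following statements combine Theorems~\ref{thm:main} and~\ref{thm:types} with Section~\ref{sec:ideals}.

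\subsubsection*{Classical convergence}
By Lemma~\ref{le:chain}, an infinite set is $\fin$-spread exactly when the lengths of its gaps tend to infinity.

\begin{corollary}
Let $\I=\fin$, assume $\condB{\fin}$ and $(C3)$, and let $x$ be optimal. If $P(M^\star)$ has empty interior, then $\dist(x_n,M^\star)\to0$. In general, for each $\eps>0$ the set $\{n\colon\dist(x_n,M^\star)\geq\eps\}$ lies in the ideal generated by the sets whose gap lengths tend to infinity. No smaller ideal has this property for all such problems.
\end{corollary}

\subsubsection*{Statistical and logarithmic convergence}
Here $(C1)$ is not needed for attraction.

\begin{corollary}
Let $\I$ be $\I_d$ or $\I_{log}$, and assume $\condB{\I}$ and $(C3)$. Then every optimal trajectory is $\I$-attracted to $M^\star$.
\end{corollary}

\subsubsection*{The van der Waerden ideal}
Here even a second optimal stationary point is too much.

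\begin{corollary}
For $\I=\W$ there is a problem with $\condB{\W}$ and $\LC$ which has exactly two optimal stationary points and has an optimal trajectory, but in which no trajectory is $\W$-attracted to $M^\star$.
\end{corollary}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:types} and \ref{thm:point}}
\label{sec:proofs}

In the first two lemmas we assume $(C3)$ and fix a trajectory $x$ with $J_\I(x)\geq\phi^\star$. As in \cite{LC,MS}, we use the continuous function
$$F(\zeta)=\max_{u\in U}P(f(\zeta,u))-P(\zeta).$$
By $(C3)$ and compactness of $U$, we have $F\leq0$ on $D^\star$ and $F<0$ on $D^\star\setminus M^\star$. The bounded sequence $g_n=P(x_n)$ satisfies
\begin{equation}\label{eq:step}
g_{n+1}\leq g_n+F(x_n).
\end{equation}

\begin{lemma}\label{le:basic}
\leavevmode
\begin{enumerate}
\item[(1)] $F(x_n)^+\to_\I0$.
\item[(2)] For each compact $Z\subset C\setminus M^\star$ there are $c>0$ and $A\in\I$ such that $g_{n+1}\leq g_n-c$ whenever $x_n\in Z$ and $n\notin A$.
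\item[(3)] If $\lambda\notin P(M^\star)$, then $A_\lambda=\{n\colon g_n<\lambda\leq g_{n+1}\}\in\I$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $Y\subset C\setminus D^\star$ is compact and non-empty, then $\max_Y\phi<\phi^\star\leq J_\I(x)$, and so $\{n\colon x_n\in Y\}\in\I$. We apply this three times.

For (1), take $Y=\{\zeta\in C\colon F(\zeta)\geq\delta\}$ with $\delta>0$.

For (2), choose $c>0$ such that $F<-c$ on the compact set $Z\cap D^\star$. Take $Y=\{\zeta\in Z\colon F(\zeta)\geq-c\}$ and use \eqref{eq:step}.

For (3), take $Y=\{\zeta\in C\colon P(\zeta)\leq\lambda\leq P(\zeta)+F(\zeta)\}$. A point $\zeta\in Y\cap D^\star$ would have $F(\zeta)=0$, hence $\zeta\in M^\star$ and $P(\zeta)=\lambda$. So $Y$ misses $D^\star$. By \eqref{eq:step}, $x_n\in Y$ for all $n\in A_\lambda$.
\end{proof}

\begin{lemma}\label{le:drops}
Let $j=j(P(M^\star))$ and $c>0$. Then
$$\Delta=\{n\colon g_{n+1}\leq g_n-c\}\in\I^{(j)}.$$
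\end{lemma}

\begin{proof}
\textbf{1.} Let $j=1$ and $P(M^\star)=\{v\}$. Apply Lemma~\ref{le:basic}(2) to
$$Z=\{\zeta\in C\colon|P(\zeta)-v|\geq c/4\}$$
to get $c'>0$ and $A\in\I$. By Lemma~\ref{le:basic}(1) we may enlarge $A$ so that $F(x_l)<c/4$ for $l\notin A$. For $l\notin A$ we then have
\begin{align}
g_l\leq v-c/2\ &\Longrightarrow\ g_{l+1}\leq g_l-c',\label{eq:forward}\\
g_{l+1}\geq v+c/2\ &\Longrightarrow\ g_l\geq g_{l+1}+c'.\label{eq:backward}
\end{align}
Indeed, $x_l\in Z$ in both cases; in the second case \eqref{eq:step} gives $g_l>v+c/4$.

Choose $N\in\bN$ with $Nc'>\max_CP-\min_CP$, and let $n\in\Delta$, $n>N$. If $g_{n+1}\leq v-c/2$, then $A$ meets $[n+1,n+N]$, since otherwise \eqref{eq:forward} could be applied $N$ times in a row. If not, then $g_n\geq v+c/2$, and \eqref{eq:backward} shows in the same way that $A$ meets $[n-N,n-1]$. So $\Delta$ is covered by a finite set and finitely many translates of $A$.

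\textbf{2.} Let $j=2$. For $\lambda\notin P(M^\star)$ put $B_\lambda=\{n\colon g_{n+1}<\lambda\leq g_n\}$. If $b<b'$ lie in $B_\lambda$, then $g_{b+1}<\lambda\leq g_{b'}$, so $A_\lambda$ meets $(b,b')$. By Lemma~\ref{le:basic}(3), $B_\lambda$ is $\I$-interlaced. Since $P(M^\star)$ has empty interior, there is a finite set $\Lambda\subset\bR\setminus P(M^\star)$ which meets every open subinterval of $[\min_CP,\max_CP]$ of length $c$. Then $\Delta\subset\bigcup_{\lambda\in\Lambda}B_\lambda$.

\textbf{3.} Let $j=3$. For $\lambda\in\frac c2\bZ$ put
$$B'_\lambda=\{n\colon g_{n+1}\leq\lambda\text{ and }g_n\geq\lambda+c/2\}.$$
These sets cover $\Delta$, and only finitely many of them are non-empty. If $b<b'$ lie in $B'_\lambda$, then by \eqref{eq:step}
$$\sum_{b<n<b'}F(x_n)^+\geq g_{b'}-g_{b+1}\geq c/2.$$
By Lemma~\ref{le:basic}(1), $d_n=\frac2cF(x_n)^+$ is a witness for $B'_\lambda$.
\end{proof}

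The remaining lemmas build the counterexamples. For $a\in\bR$ define
$$\theta(a)=\min\{2,(6a-2)^+\},\qquad\tau(a)=3a-\theta(a).$$
Thus $\tau(a)$ equals $3a$ for $a\leq\frac13$, equals $2-3a$ on $[\frac13,\frac23]$, and equals $3a-2$ for $a\geq\frac23$. It maps $[0,1]$ onto itself. Its fixed points are $0,\frac12,1$, where $\theta$ takes the values $0,1,2$. For $E\subset\bN$ put
$$a_n(E)=\sum_{i\geq0}2\cdot3^{-i-1}\,\one_E(n+i).$$
Then $a_n(E)\in[\frac23,1]$ for $n\in E$, and $a_n(E)\in[0,\frac13]$ for $n\notin E$. Consequently
\begin{equation}\label{eq:clock}
\theta(a_n(E))=2\cdot\one_E(n),\qquad\tau(a_n(E))=a_{n+1}(E).
\end{equation}

In the next three lemmas $K\subset\bR^q$ is non-empty and compact, and $p\colon\bR^q\to\bR$ is continuous. A \emph{$(K,p)$-problem} is a problem in $\bR^{q+2}$ with $M^\star=K\times\{(0,0)\}$ which satisfies $\condB{\I}$, satisfies $(C3)$ with $P(y,0,0)=p(y)$, and has an optimal trajectory. We say that a problem \emph{forces} a set $B\subset\bN$ if there is $\delta>0$ such that $\dist(x_n,M^\star)\geq\delta$ for all trajectories $x$ and all $n\in B$. If $B\notin\J$, then no trajectory of such a problem is $\J$-attracted to $M^\star$.

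\begin{lemma}\label{le:translate}
For each $A\in\I$ there is a $(K,p)$-problem which forces every translate of $A$. If $p$ is linear, it satisfies $\LC$.
\end{lemma}

\begin{proof}
Let $U$ be a singleton, which we omit from the notation. Fix $y^0\in K$ and put
$$f(y,a,z)=\Bigl(y,\tau(a),\frac{a+z}2\Bigr),\qquad\phi(y,a,z)=-\theta(a)-\dist(y,K),$$
$$P(y,a,z)=p(y)-a+z,\qquad C=K\times[0,1]^2,\qquad\zeta^0=(y^0,a_1(A),0).$$
The stationary points are $(y,a,a)$ with $a\in\{0,\frac12,1\}$. Hence $\phi^\star=0$, $M^\star=K\times\{(0,0)\}$ and $D^\star=K\times[0,\frac13]\times[0,1]$. On $D^\star$ we have
$$P(f(y,a,z))-P(y,a,z)=-\frac{3a+z}2.$$
This gives $(C3)$, and $\LC$ if $p$ is linear.

The only trajectory is $x_n=(y^0,a_n(A),z_n)$, with $z_n\in[0,1]$. It is optimal, and $\phi(x_n)=-2\cdot\one_A(n)$ by \eqref{eq:clock}, so $\condB{\I}$ holds. Let $n\in A+i$. If $i\leq0$, then $a_n(A)\geq2\cdot3^{i-1}$. If $i\geq1$, then $z_n\geq2^{-i}a_{n-i}(A)\geq\frac23\cdot2^{-i}$. So $A+i$ is forced.
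\end{proof}

From now on $\rho\colon\bR^q\times\bR^q\to[0,\infty)$ is continuous, $\rho(y,y)=0$ for $y\in K$, and $\eps>0$. We call the pair $(p,\rho)$ \emph{strict} if $p$ is linear and $\rho(y,u)>0$ for all distinct $y,u\in K$. Put
$$H(y,u)=p(u)-p(y)+\rho(y,u).$$

\begin{lemma}\label{le:system}
Let $B\subset\bN$ and let $(y_n)$ be a sequence in $K$. Define
\begin{equation}\label{eq:r}
r_1=0,\qquad r_{n+1}=\bigl(H(y_n,y_{n+1})+2\eps\one_B(n)\bigr)^+,
\end{equation}
and suppose that $r_n\to_\I0$. Then there is a $(K,p)$-problem which forces $B$ and in which $x_n=(y_n,a_n(B),r_n)$ is an optimal trajectory. If $(p,\rho)$ is strict, the problem satisfies $\LC$.
\end{lemma}

\begin{proof}
Let $U=K$ and $\zeta^0=(y_1,a_1(B),0)$, and put
$$f((y,a,r),u)=\bigl(u,\ \tau(a),\ (H(y,u)+\eps\theta(a))^+\bigr),$$
$$\phi(y,a,r)=-r,\qquad P(y,a,r)=p(y)-\eps a-r.$$
All trajectories lie in $C=K\times[0,1]\times[0,R]$, where $R=2\eps+\max_{K\times K}H$. The stationary points are $(y,a,\eps\theta(a))$ with $y\in K$ and $a\in\{0,\frac12,1\}$. Hence $\phi^\star=0$, $M^\star=K\times\{(0,0)\}$ and $D^\star=K\times[0,1]\times\{0\}$.

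For $\zeta=(y,a,0)\in D^\star$ and $u\in K$, the identity $\tau(a)+\theta(a)=3a$ gives
$$P(f(\zeta,u))\leq p(u)-\eps\tau(a)-H(y,u)-\eps\theta(a)=P(\zeta)-2\eps a-\rho(y,u).$$
This proves $(C3)$. If $(p,\rho)$ is strict, then $P$ is linear, and it decreases strictly unless $a=0$ and $u=y$. In that case $f(\zeta,u)=\zeta$, so $\LC$ holds.

Since $\phi\leq0$ on $C$, every trajectory has $J_\I\leq0$. By \eqref{eq:clock}, the controls $u_n=y_{n+1}$ produce the trajectory $(y_n,a_n(B),r_n)$, which has $J_\I=0$. So it is optimal and $\condB{\I}$ holds. Finally, the $a$-coordinate of every trajectory is $a_n(B)$, which is at least $\frac23$ for $n\in B$.
\end{proof}

\begin{lemma}\label{le:saw}
Suppose that either $B$ is $\I$-interlaced and $S=\{0,1\}$, or $B$ is $\I$-spread and $S=[0,1]$. Let $\omega\colon[0,\infty)\to[0,\infty)$ be non-decreasing with $\lim_{\delta\to0}\omega(\delta)=0$. Let $\gamma\colon S\to K$ be a map, not necessarily continuous, such that
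\begin{align}
H(\gamma(s),\gamma(s'))&\leq\omega(s'-s)&&\text{for }s\leq s'\text{ in }S,\label{eq:up}\\
H(\gamma(1),\gamma(s))&\leq\omega(s)-2\eps&&\text{for }s\in S.\label{eq:down}
\end{align}
Then some $(K,p)$-problem forces $B$. If $(p,\rho)$ is strict, it satisfies $\LC$.
\end{lemma}

\begin{proof}
Let $d$ be a witness for $B$; in the first case take $d=\one_A$ with $A\in\I$. Define $s_1=1$ and
$$s_{n+1}=\begin{cases}
\min\{1,d_{n+1}\}&\text{if }n\in B,\\
\min\{1,s_n+d_{n+1}\}&\text{if }n\notin B.
\end{cases}$$
Then $s_n\in S$ for all $n$. Moreover $s_n=1$ for $n\in B$. This is clear for the least element of $B$, and for the others it holds because $d$ sums to at least $1$ over each gap.

Put $y_n=\gamma(s_n)$ and define $r_n$ by \eqref{eq:r}. If $n\notin B$, then $0\leq s_{n+1}-s_n\leq d_{n+1}$, and \eqref{eq:up} gives $r_{n+1}\leq\omega(d_{n+1})$. If $n\in B$, then $s_n=1$ and $s_{n+1}\leq d_{n+1}$, and \eqref{eq:down} gives the same bound. Hence $r_n\to_\I0$, and Lemma~\ref{le:system} applies.
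\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) By $\condB{\I}$, an optimal trajectory has $J_\I(x)\geq\phi^\star$. Let $\delta>0$ and apply Lemma~\ref{le:basic}(2) to $Z=\{\zeta\in C\colon\dist(\zeta,M^\star)\geq\delta\}$. We obtain $c>0$ and $A\in\I$ with
$$\{n\colon x_n\in Z\}\subset A\cup\{n\colon g_{n+1}\leq g_n-c\}.$$
The right side belongs to $\I^{(j)}$ by Lemmas~\ref{le:chain} and~\ref{le:drops}.

(b) Some generator $B$ of $\I^{(j)}$ is not in $\J$. It suffices to find a $(K,p)$-problem which forces $B$. For $j=1$ this is Lemma~\ref{le:translate}. For $j=2$ let $S=\{0,1\}$, and for $j=3$ let $S=[0,1]$. In both cases $\alpha+2\eps S\subset p(K)$ for some $\alpha\in\bR$ and $\eps>0$. For $s\in S$ choose $\gamma(s)\in K$ with $p(\gamma(s))=\alpha+2\eps s$. With $\rho=0$ and $\omega(\delta)=2\eps\delta$, both \eqref{eq:up} and \eqref{eq:down} hold with equality. Lemma~\ref{le:saw} completes the proof.
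\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:types}]
Let $j=1$ if $K$ is a singleton, $j=2$ if $K$ is countable with at least two points, and $j=3$ if $K$ is uncountable. By Lemma~\ref{le:chain}, (iii) says that $\I^{(j)}=\I$.

If $M^\star$ is homeomorphic to $K$, then $j(P(M^\star))\leq j$. So (iii) implies (i) by Theorem~\ref{thm:main}(a). Clearly (i) implies (ii).

Suppose that (iii) fails, and take a generator $B\notin\I$ of $\I^{(j)}$. To refute (ii), we find a problem of the kind considered which satisfies $\LC$ and forces $B$.

\textbf{1.} If $j=1$, use Lemma~\ref{le:translate} with $p=0$.

\textbf{2.} If $j=2$, choose distinct points $\gamma(0),\gamma(1)\in K$ and a linear $p$ with $p(\gamma(1))-p(\gamma(0))=2$. Put $\rho(y,u)=\norm{y-u}/\norm{\gamma(1)-\gamma(0)}$. The pair $(p,\rho)$ is strict, $H(\gamma(0),\gamma(1))=3$ and $H(\gamma(1),\gamma(0))=-1$. So Lemma~\ref{le:saw} applies with $\eps=\frac12$ and $\omega(\delta)=3\delta$.

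\textbf{3.} Let $j=3$. Let $T$ be the middle-third Cantor set and $\kappa\colon[0,1]\to[0,1]$ the Cantor function. As $K$ is compact and uncountable, there is a homeomorphism $h$ of $T$ onto a set $K_0\subset K$. By Tietze's theorem, $h^{-1}$ extends to a continuous $e\colon\bR^q\to[0,1]$. Define
\begin{align*}
p(y)&=3\kappa(e(y))-e(y),\\
\rho(y,u)&=|e(y)-e(u)|+\norm{y-u}\bigl(\dist(y,K_0)+\dist(u,K_0)\bigr).
\end{align*}
Since $e$ is injective on $K_0$, we have $\rho(y,u)>0$ for $y\neq u$.

For $s\in[0,1]$ let $\pi(s)=\max(T\cap[0,s])$ and $\gamma(s)=h(\pi(s))$. The map $\pi$ is non-decreasing, and $\kappa(\pi(s))=\kappa(s)$. Therefore
\begin{align*}
H(\gamma(s),\gamma(s'))&=3\bigl(\kappa(s')-\kappa(s)\bigr)\quad\text{for }s\leq s',\\
H(\gamma(1),\gamma(s))&=3\kappa(s)-2\pi(s)-1\leq3\kappa(s)-1.
\end{align*}
So \eqref{eq:up} and \eqref{eq:down} hold with $\eps=\frac12$ and with $\omega$ the modulus of continuity of $3\kappa$.

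It remains to make $p$ linear. Replace $K$ by its homeomorphic copy
$$\{(y,p(y))\colon y\in K\}\subset\bR^{q+1},$$
replace $\gamma$ by $(\gamma,p\circ\gamma)$, let $\rho$ act on the first $q$ coordinates, and take the last coordinate as the new $p$. The values of $H$ in \eqref{eq:up} and \eqref{eq:down} are unchanged, and the new pair is strict. Lemma~\ref{le:saw} gives the required problem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
Assume (ii). Let $x$ be an optimal trajectory, with controls $u_n$, of a problem as in (i). By Proposition~\ref{prop:summable} and Theorem~\ref{thm:types}, all limit points of $x$ lie in $M^\star$. By Lemma~\ref{le:basic}(3), the sequence $g_n=P(x_n)$ crosses each level outside the countable set $P(M^\star)$ upwards only finitely often. Hence it converges.

Thus every limit point $(\zeta,u)$ of $(x_n,u_n)$ satisfies $\zeta\in D^\star$ and $P(f(\zeta,u))=P(\zeta)$. By $\LC$, $f(\zeta,u)=\zeta$. It follows that $\norm{x_{n+1}-x_n}\to0$. If $x$ had two limit points $\zeta\neq\zeta'$, then every number in $(0,\norm{\zeta-\zeta'})$ would be a limit point of $\norm{x_n-\zeta}$, and $M^\star$ would be uncountable. So $x$ converges to a point of $M^\star$.

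Now assume (i). If $\I=\fin$, then $K$ is countable by Proposition~\ref{prop:summable} and Theorem~\ref{thm:types}. Suppose that $\I\neq\fin$. By Talagrand's theorem \cite{Tal}, for an ideal with the Baire property there is a partition of $\bN$ into finite intervals such that no member of the ideal includes infinitely many of them. Choose an infinite set $\{n_1<n_2<\dots\}\in\I$ so sparse that each $[n_i,n_{i+1})$ includes one of these intervals. Then neither $E=\bN\cap\bigcup_i[n_{2i},n_{2i+1})$ nor its complement belongs to $\I$.

Take distinct $y,y'\in K$, and put $y_n=y$ for $n\in E$ and $y_n=y'$ otherwise. Let $B=\emptyset$, $p=0$, $\eps=1$, and let $\rho$ be the Euclidean distance. The numbers $r_n$ in \eqref{eq:r} vanish for $n\notin\{n_1,n_2,\ldots\}$, so $r_n\to_\I0$. Lemma~\ref{le:system} gives a problem with $\condB{\I}$ and $\LC$, and with $M^\star$ homeomorphic to $K$, in which $(y_n,0,r_n)$ is optimal. This trajectory is not $\I$-convergent, contrary to (i).
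\end{proof}

\end{document}
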